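\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Limits to relaxing log-concavity: maximum likelihood estimation of a multidimensional density under conic Hessian constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cule and Samworth proved that the log-concave maximum likelihood estimator converges to the Kullback--Leibler projection of the true density. We study how far log-concavity can be weakened in their theorem when $d \geq 2$, among constraints that confine the Hessian of $-\log f$ to a closed convex cone containing the positive semidefinite matrices. The answer depends on the directions along which the constraint forces log-concavity. If they do not span $\R^d$, the likelihood is almost surely unbounded, for every sample size and every true density. If they do, the estimator eventually exists and converges almost surely in total variation to a unique projection, provided that the true density is lower semicontinuous, has finite mean and entropy, and satisfies one further moment condition. All finite Gaussian mixtures qualify. The weakest usable constraints in the family are therefore those of coordinatewise log-concavity in some basis, and they permit multimodality and heavy tails. The further condition cannot be dropped: for every cone strictly larger than the positive semidefinite one, we give a uniform distribution on a convex body under which the likelihood is unbounded infinitely often. Finally, for correctly specified densities bounded away from zero and infinity on a cube, the coordinatewise estimator attains the minimax Hellinger rate up to logarithmic factors when $d \leq 4$.
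\end{abstract}

\section{Introduction}

Maximum likelihood can estimate a multivariate density without a smoothing parameter only if the model prevents the fitted density from collapsing onto the data. \citet{CSS2010} showed that log-concavity does this. \citet{CS2010} then proved that, whether or not the true density $f_0$ is log-concave, the estimator converges almost surely to the unique log-concave density that is nearest to $f_0$ in Kullback--Leibler divergence. They assume only that $f_0$ has finite mean and entropy, and that its support has an interior point.

Much of the later theory sharpens this theorem while keeping its model. \citet{DSS2011} extended the projection to all non-degenerate distributions with a finite mean. Rates of convergence were obtained by \citet{KS2016}, \citet{KDR2019} and \citet{FGKS2021}, and under misspecification by \citet{BS2021}. The best-studied larger models are the $s$-concave classes \citep{SW2010,KM2010,HW2016}. They allow heavier tails, but their members still have convex upper level sets, so cannot have separated modes. Models that bound the size of the departure from log-concavity can be multimodal, but the bound is then a parameter to be chosen; see \citet{Walther2002} and \citet{NLC2026}.

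In this paper we ask how much of the constraint can be removed without introducing such a parameter. A smooth positive density $e^{-V}$ is log-concave when $\nabla^2 V$ lies in the cone $\Gamma_+$ of positive semidefinite matrices. We consider the constraints
\begin{equation}
\label{Eq:Constraint}
\nabla^2 V(x) \in \Gamma \quad \text{for all } x \in \R^d,
\end{equation}
where $d \geq 2$ and $\Gamma \supseteq \Gamma_+$ is a closed convex cone of symmetric matrices. Each of them is local, is unaffected by translations and dilations, and is preserved by geometric means, which is the property behind the uniqueness argument of \citet{CS2010}. Cones of this kind are familiar in nonlinear potential theory \citep{HL2009}. The directions along which \eqref{Eq:Constraint} forces log-concavity form the set
\[
\Lambda = \{v \in \R^d : v^\top A v \geq 0 \text{ for all } A \in \Gamma\},
\]
and $\Lambda = \R^d$ only in the log-concave case. We prove the following.

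If $\Lambda$ does not span $\R^d$, then the likelihood is almost surely unbounded, whatever the sample size and the true density (Theorem~\ref{Thm:Negative}(a)). This rules out every rotation-invariant cone other than $\Gamma_+$, however close to $\Gamma_+$ it is.

If $\Lambda$ spans $\R^d$, we choose coordinates so that it contains the axes. We then show that the maximum likelihood estimator $\hat f_n$ exists for all large $n$, that there is a unique Kullback--Leibler projection $f^*$, and that
\[
\int_{\R^d} |\hat f_n - f^*| \stackrel{a.s.}{\rightarrow} 0
\]
(Theorem~\ref{Thm:Main}). Here we assume that $f_0$ is lower semicontinuous with finite mean and entropy, and that $\int f_0\, G \log G < \infty$. The function $G$, defined in~\eqref{Eq:G}, measures how hard it is to reach a well-populated region by changing one coordinate. For each $\Gamma \neq \Gamma_+$, the conclusion fails for a uniform density on a convex body that has $\int f_0\, G^p < \infty$ for all $p<1$ (Theorem~\ref{Thm:Negative}(b)). Thus log-concavity is the only constraint of the form~\eqref{Eq:Constraint} for which the theorem of Cule and Samworth holds under its original hypotheses.

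The largest model covered by Theorem~\ref{Thm:Main} comes from the cone $\Gamma_{\mathrm{co}}$ of matrices with non-negative diagonal. Its members are \emph{coordinatewise log-concave}: each full conditional density is log-concave, as is required for adaptive rejection Gibbs sampling \citep{GW1992}. This model contains the bimodal density
\begin{equation}
\label{Eq:GM}
f(x,y) \propto \exp\{-(x^2y^2 + x^2 + y^2 - 8x - 8y)/2\}
\end{equation}
from the family of \citet{GM1991}. It also contains every density $\exp\{-g(x+y) - c(x-y)^2\}$ with $g$ smooth and $g'' \geq -2c$, so it allows any number of modes, and polynomial tails. Even so, for correctly specified densities bounded away from zero and infinity on a cube, the squared Hellinger error is of order $n^{-4/(d+4)}$ up to logarithmic factors when $d \leq 4$. No estimator improves on this power of $n$, even if $f_0$ is known to be log-concave (Theorem~\ref{Thm:Rate}). We know of no earlier existence or consistency result for maximum likelihood in this model.

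It may seem that a constraint acting only along coordinate lines cannot control the likelihood, since no such line contains two observations. The explanation is a phenomenon known from game theory and the calculus of variations: four suitably placed points in the plane, no two on a coordinate line, can bound every real-valued separately convex function on a whole rectangle \citep{AH1986,Tartar1993}. \citet{MP1998} study the associated hulls in higher dimensions. We prove the stable $d$-dimensional form that we need in Proposition~\ref{Prop:Config}. Our consistency proof then follows the plan of \citet{CS2010}, with upper and lower bounds followed by a compactness argument.

Section~\ref{Sec:Model} defines the models and develops their deterministic properties. Section~\ref{Sec:Main} treats existence, convergence and rates, and Section~\ref{Sec:Negative} gives the counterexamples. Auxiliary results are collected in the Appendix.

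\section{Densities satisfying a Hessian constraint}
\label{Sec:Model}

Fix $\Gamma$ as above. Let $\V^\circ$ be the set of infinitely differentiable functions on $\R^d$ satisfying~\eqref{Eq:Constraint}, and let $\F^\circ$ be the set of densities $e^{-V}$ with $V \in \V^\circ$. Even the log-concave estimator vanishes outside the convex hull of the data, so we need to add limits to $\F^\circ$. Call an inequality
\[
V(x) \leq \sum_{i=1}^k \lambda_i V(x_i), \qquad \text{where } \lambda_i > 0 \text{ and } \sum_{i=1}^k \lambda_i = 1,
\]
a \emph{Jensen inequality} if it holds for every $V \in \V^\circ$; compare the laminates of \citet{Pedregal1993}. Let $\V$ be the set of Borel functions $V:\R^d \rightarrow [-\infty,\infty]$ that satisfy all Jensen inequalities. Throughout, a sum of values of such functions is $+\infty$ if any term is $+\infty$. Our model is
\[
\F = \Bigl\{e^{-V} : V \in \V, \ \int e^{-V} = 1\Bigr\},
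\]
and we also write $\mathcal{S} = \{V \in \V : \int e^{-V} \leq 1\}$.

The class $\V$ is closed under sums, positive multiples and pointwise upper limits of sequences. Testing a Jensen inequality on affine functions gives $x = \sum_i \lambda_i x_i$. Hence $\V$ contains all Borel convex functions, and when $\Gamma = \Gamma_+$ we recover the log-concave model. Lemma~\ref{Lemma:Smooth} shows that a maximiser of the likelihood over $\F$ is the total variation limit of every maximising sequence in $\F^\circ$, so it is determined by the smooth model alone. For $\Gamma_{\mathrm{co}}$, it would not be enough to ask that a non-negative density be log-concave along coordinate lines, since the uniform density on a small box could then be given arbitrary values at the observations.

Call a continuous real-valued function $W$ on an open set $O$ \emph{admissible} if $\int W \nabla^2 \varphi \in \Gamma$ for all smooth $\varphi \geq 0$ with compact support in $O$. For smooth $W$ this says that $\nabla^2 W \in \Gamma$ on $O$. For $\Gamma_{\mathrm{co}}$ it says that $W$ is \emph{separately convex}, that is, convex on each segment in $O$ parallel to an axis. The following lemma is proved in the Appendix.

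\begin{lemma}
\label{Lemma:Extend}
Admissibility is a local property and is preserved by finite maxima. If $W$ is admissible on a neighbourhood of a compact convex set $S$, then there exist $W_k \in \V^\circ$ with $W_k \rightarrow W$ pointwise on $S$ and $\limsup_k \int_{\R^d} e^{-W_k} \leq \int_S e^{-W}$.
\end{lemma}

In particular, a function that is admissible on an open convex set, and is $+\infty$ elsewhere, belongs to $\V$. To check a Jensen inequality, take $S$ to be the convex hull of the $x_i$.

We write $\mu$ for Lebesgue measure and $e_1,\ldots,e_d$ for the standard basis. A \emph{box} is a set $B = \prod_j [z_j - r_j, z_j + r_j]$ with all $r_j > 0$. We write $tB$ for its dilation by the factor $t$ about its centre $z$, and set $\|x\|_B = \max_j |x_j|/r_j$. The next result is the basis of our positive theorems.

\begin{prop}
\label{Prop:Config}
For each $d \geq 1$ there exist $\kappa_d \in (0,1/2]$ and a finite family $\mathcal{R}_d$ of boxes in $[-1,1]^d$ with the following property. If $W:[-1,1]^d \rightarrow \R$ is separately convex, and each $R \in \mathcal{R}_d$ contains a point at which $W \leq 0$, then $W \leq 0$ on $[-\kappa_d,\kappa_d]^d$.
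\end{prop}

\begin{proof}
For $d=1$, take $\kappa_1 = 1/2$ and the intervals $\pm[1/2,1]$. Let $d \geq 2$ and write $\kappa = \kappa_{d-1}$. Reading the indices of basis vectors modulo $d$, define
\[
\Phi_j(t,y) = t e_j + \sum_{l=1}^{d-1} \kappa^l y_l e_{j+l}, \qquad t \in [-1,1], \ y \in [-1,1]^{d-1}.
\]
Let $\mathcal{R}_d$ consist of the boxes $\Phi_j(\sigma[1/2,1] \times R)$ with $1 \leq j \leq d$, $\sigma = \pm 1$ and $R \in \mathcal{R}_{d-1}$. Put $D_j = \Phi_j([-\kappa,\kappa]^d)$ and let $T$ be the supremum of $W$ over $\bigcup_j D_j$. This is finite, because on a box $W$ is largest at a vertex. Suppose that $T > 0$.

For every $y \in [-1,1]^{d-1}$ we have
\[
\Phi_j(0,y) = \Phi_{j+1}\bigl(\kappa y_1, (\kappa y_2,\ldots,\kappa y_{d-1},0)\bigr) \in D_{j+1},
\]
so $W(\Phi_j(0,y)) \leq T$. Fix $j$ and $\sigma$. For each $R \in \mathcal{R}_{d-1}$ there are $y \in R$ and $s \in [1/2,1]$ with $W(\Phi_j(\sigma s,y)) \leq 0$. Convexity in the direction $e_j$ then gives
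\[
W(\Phi_j(\sigma\kappa,y)) \leq (1 - \kappa/s)T \leq (1-\kappa)T.
\]
The inductive hypothesis, applied to $y \mapsto W(\Phi_j(\sigma\kappa,y)) - (1-\kappa)T$, extends the bound $(1-\kappa)T$ to all $y \in [-\kappa,\kappa]^{d-1}$. As this holds for both signs, convexity in the direction $e_j$ shows that $W \leq (1-\kappa)T$ on $D_j$. Since $j$ was arbitrary, $T \leq (1-\kappa)T$, a contradiction. Thus $T \leq 0$, and we may take $\kappa_d = \kappa^d$.
\end{proof}

From now on $\kappa = \kappa_d$. The \emph{test boxes} of $B$ are the images of the members of $\mathcal{R}_d$ under $x \mapsto (z_j + r_j x_j)_{j=1}^d$. Each has measure at least $\beta\mu(B)$, for some $\beta \in (0,1)$ depending only on $d$. We write $V^+$ and $V^-$ for the positive and negative parts of $V$, and $C_d$ for constants depending only on $d$.

\begin{lemma}
\label{Lemma:Local}
Suppose that $e_1,\ldots,e_d \in \Lambda$. Let $V \in \mathcal{S}$ and $\tau \geq 0$, let $B$ be a box with centre $z$, and let $Q$ be a finite measure giving mass at least $q > 0$ to each test box of $B$. Put
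\[
M = \tau + \frac{1}{q}\int_B (V-\tau)^+ \, dQ, \qquad I = \log_+\Bigl(\frac{1}{\mu(B)}\int_B e^{-V}\Bigr),
\]
and suppose that $M < \infty$. Then:
\begin{enumerate}
\item $V \leq M$ on $\kappa B$;
\item $V^- \leq C_d\{1 + I + \log(1+M)\}$ on $(\kappa/2)B$;
\item $V^-(x) \leq C_d(1 + \|x - z\|_B)(1 + I + M)$ whenever $x$ differs from $z$ in at most one coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In each test box choose a point $x_i$ at which $(V-\tau)^+$ is at most its $Q$-average over that box, so that $V(x_i) \leq M$. Let $y \in \kappa B$. By Proposition~\ref{Prop:Config}, the convex set of vectors $(W(x_i) - W(y))_i$ with $W \in \V^\circ$ misses the open negative orthant. Separating these two sets gives a probability vector $\lambda$ with $W(y) \leq \sum_i \lambda_i W(x_i)$ for all $W \in \V^\circ$. After zero weights are discarded this is a Jensen inequality, so $V(y) \leq M$.

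(b) Let $y \in (\kappa/2)B$, and suppose that $V(y) \leq -u$ with $0 \leq u < \infty$. Put $\theta = 1/(1+M+u)$. Any $y'$ with $\|y'-y\|_B \leq \theta\kappa/2$ can be reached from $y$ by changing one coordinate at a time, each step moving a fraction $\theta$ of the way to a point of $\kappa B$. By (a) and separate convexity,
\[
V(y') \leq M - (1-\theta)^d(M+u) \leq -u + d.
\]
Hence $\int_B e^{-V} \geq e^{u-d}(\theta\kappa/2)^d\mu(B)$, and so
\[
u \leq C_d + I + d\log(1+M) + d\log(1+u).
\]
The last term is at most $u/2 + C_d$, which proves (b).

(c) Let $t = \|x-z\|_B$, which we may assume is positive, and let $z' = z - \kappa(x-z)/t \in \kappa B$. Then $z = (\kappa x + t z')/(\kappa + t)$, and the three points lie on a coordinate line. Thus $-V(x) \leq (1+t/\kappa)V^-(z) + tM/\kappa$, and (b) applies to $z$.
\end{proof}

\section{Existence and convergence of the maximum likelihood estimator}
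\label{Sec:Main}

In this section we assume that $e_1,\ldots,e_d \in \Lambda$, which a linear change of variables achieves whenever $\Lambda$ spans $\R^d$. Let $X_1,X_2,\ldots$ be independent with distribution $P$ and density $f_0$, and let $P_n$ be the empirical measure of the first $n$ observations. We write $Qg = \int g \, dQ$. A maximum likelihood estimator is a density $\hat f_n = e^{-\hat V_n}$ such that $P_n \hat V_n$ is finite and minimal over $\F$.

Suppose that $f_0$ is lower semicontinuous, so that $U = \{f_0 > 0\}$ is open. For a box $B$ let $m(B) = \mu(B)\min(1,\inf_B f_0)$, and note that $m(B) \leq \min\{\mu(B),P(B)\}$. Define
\begin{equation}
\label{Eq:G}
G(x) = \inf_B \frac{1 + \|x - z\|_B}{m(B)} \in [1,\infty],
\end{equation}
where the infimum is over boxes whose centre $z$ differs from $x$ in at most one coordinate. By translating $B$ together with $x$, we see that $G$ is an infimum of upper semicontinuous functions, so is itself upper semicontinuous. Our assumptions are
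\begin{equation}
\label{Eq:Assume}
\int \|x\| f_0(x) \, dx < \infty, \qquad \int f_0 \log_+ f_0 < \infty, \qquad \int f_0 \, G \log G < \infty.
\end{equation}
The first two are those of \citet{CS2010}. The third is of a similar kind to the first, since $G(x)$ would be at most a multiple of $1 + \|x\|$ if all boxes were allowed in~\eqref{Eq:G}.

We use Vapnik's relative deviation inequality \citep{AST1993}. For the class of boxes $R$, which has VC dimension $2d$, it gives
\[
\mathbb{P}\Bigl(\sup_{R : P(R) > 0} \frac{P(R) - P_n(R)}{P(R)^{1/2}} > t\Bigr) \leq 4(2n+1)^{2d}e^{-nt^2/4}.
\]
Thus, with $K_0 = 32(d+1)$ and with probability at least $1 - C_d n^{-2}$,
\begin{equation}
\label{Eq:VC}
P_n(R) \geq P(R)/2 \quad \text{for every box $R$ with } P(R) \geq K_0 n^{-1}\log n.
\end{equation}

The next lemma plays the part of Lemma~3 of \citet{CS2010}. Fix compact sets $S_1 \subseteq S_2 \subseteq \cdots$ with union $U$, such that each compact subset of $U$ lies in one of them.

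\begin{lemma}
\label{Lemma:Bound}
Let $f_0$ be lower semicontinuous and satisfy~\eqref{Eq:Assume}. Let either $Q_n = P$ for all $n$, or $Q_n = P_n$ for all $n$. There are constants $A_0,A_1,\ldots$ such that the following holds with probability one. For each $k \geq 1$, all sufficiently large $n$, and every $V \in \mathcal{S}$ with $T = Q_n V^+ < \infty$:
\begin{enumerate}
\item $-A_k\log(2+T) \leq V \leq A_k T$ on $S_k$;
\item $V^- \leq C_d(1+T)G$, $Q_n$-almost everywhere;
\item $Q_n V \geq T/2 - A_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability one, \eqref{Eq:VC} holds for all large $n$, and $P_n(G\one_{S_k^c}) \rightarrow P(G\one_{S_k^c})$ for every $k$. Integrability of $G\log G$ also gives $\max_{i \leq n} G(X_i)\log G(X_i) = o(n)$ almost surely, and hence $\max_{i \leq n} G(X_i) = o(n/\log n)$.

Each test box of $B$ has $P$-measure at least $\beta m(B)$. Lemma~\ref{Lemma:Local} therefore applies with $Q = Q_n$, $\tau = 0$ and $q = \beta m(B)/2$, provided that $m(B) > 0$ and, in the empirical case, $\beta m(B) \geq K_0 n^{-1}\log n$. In that lemma we then have
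\[
M \leq \frac{2T}{\beta m(B)}, \qquad I \leq \log_+ \frac{1}{\mu(B)} \leq \frac{1}{m(B)}.
\]

(a) Cover $S_k$ by finitely many boxes $(\kappa/2)B$ with $B \subseteq U$. Each has $m(B) > 0$ by lower semicontinuity, and we apply Lemma~\ref{Lemma:Local}(a) and~(b).

(b) Given $x$ with $G(x) < \infty$, take a box for which the ratio in~\eqref{Eq:G} is at most $2G(x)$. Then $m(B) \geq 1/\{2G(x)\}$, which is large enough when $x$ is one of $X_1,\ldots,X_n$ and $n$ is large. Now apply Lemma~\ref{Lemma:Local}(c).

(c) With $C_d$ as in (b), choose $l$ so that $C_d P(G\one_{S_l^c}) < 1/4$. For large $n$, (a) and (b) give $Q_n V^- \leq A_l\log(2+T) + (1+T)/4 \leq T/2 + A_0$.
\end{proof}

We can now extend the convergence theorem. Recall that $d_{KL}(f_0,f) = \int f_0\log(f_0/f)$.

\begin{thm}
\label{Thm:Main}
Suppose that $e_1,\ldots,e_d \in \Lambda$, and let $f_0$ be a lower semicontinuous density satisfying~\eqref{Eq:Assume}. There is a minimiser $f^*$ of $d_{KL}(f_0,\cdot)$ over $\F$, unique almost everywhere. With probability one, a maximum likelihood estimator $\hat f_n$ over $\F$ exists for all large $n$, is unique almost everywhere, and satisfies
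\[
\int_{\R^d} |\hat f_n - f^*| \rightarrow 0, \qquad \sup_S |\log \hat f_n - \log f^*| \rightarrow 0
\]
for every compact $S \subseteq \{f_0 > 0\}$. If also $\int e^{a_0\|x\|}f_0(x)\,dx < \infty$ for some $a_0 > 0$, then $\int e^{a\|x\|}|\hat f_n(x) - f^*(x)| \, dx \stackrel{a.s.}{\rightarrow} 0$ for every $a < a_0$.
\end{thm}

\noindent\textbf{Remark:} The density $f_0$ need not belong to $\F$. Lemma~\ref{Lemma:Examples} verifies the condition on $G$ for finite Gaussian mixtures, for~\eqref{Eq:GM}, for densities bounded away from zero and infinity on a cube, and whenever $U$ is bounded with $C^1$ boundary. The range of exponential weights here is set by the tails of $f_0$, whereas in the log-concave theorem it is set by those of $f^*$.

\begin{proof}
For $V \in \mathcal{S}$ we have $f_0 V^- \leq f_0\log_+ f_0 + e^{-V}$, so $PV^-$ is bounded uniformly over $\mathcal{S}$. Also $PV < \infty$ when $V(x) = \|x\| + c$. The first two conditions in~\eqref{Eq:Assume} make $f_0\log f_0$ integrable, so minimising the divergence is the same as minimising $PV$.

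We may minimise over $\mathcal{S}$. Indeed, let $Q$ be $P$ or $P_n$, and suppose that $V$ attains a finite minimum of $QV$ over $\mathcal{S}$. Then $\int e^{-V} = 1$, since otherwise we could subtract a positive constant. If $V_1$ and $V_2$ are two minimisers, then so is their average. Thus $\int e^{-(V_1+V_2)/2} = 1$, and $e^{-V_1} = e^{-V_2}$ almost everywhere by the equality case of the Cauchy--Schwarz inequality.

We work on an event of probability one on which $P_n \rightarrow P$ weakly and the almost sure statements in the proof of Lemma~\ref{Lemma:Bound} hold. Let $(Q_n)$ be as in that lemma, and suppose that $V_n \in \mathcal{S}$ and $\limsup Q_n V_n \leq c < \infty$ along some sequence of indices. We claim that along a subsequence, $V_n$ converges locally uniformly on $U$, and that the upper limit $V = \limsup V_n$ along this subsequence satisfies
\begin{equation}
\label{Eq:Claim}
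V \in \mathcal{S} \quad \text{and} \quad PV \leq c.
\end{equation}
By Lemma~\ref{Lemma:Bound}(c), $Q_n V_n^+$ is eventually bounded. By part~(a), the $V_n$ are then eventually uniformly bounded on each $S_k$. Being separately convex, they are locally equi-Lipschitz on $U$, and the Arzel\`a--Ascoli theorem provides the subsequence. We have $V \in \V$, and $\int e^{-V} \leq 1$ by Fatou's lemma. Let $\chi_k$ be continuous with compact support in $U$ and $\one_{S_k} \leq \chi_k \leq 1$. Then $Q_n(\chi_k V_n) \rightarrow P(\chi_k V)$. Lemma~\ref{Lemma:Bound}(b) gives $Q_n\{(1-\chi_k)V_n\} \geq -C\,Q_n(G\one_{S_k^c})$ for large $n$, with $C$ independent of $k$ and $n$. Hence
\[
P(\chi_k V) \leq c + C\,P(G\one_{S_k^c}).
\]
Since $PV^- < \infty$, we may let $k \rightarrow \infty$ and use Fatou's lemma to obtain~\eqref{Eq:Claim}.

Applying the claim with $Q_n = P$ to a minimising sequence gives $f^* = e^{-V^*}$. Every minimiser is locally bounded on $U$ by Lemma~\ref{Lemma:Bound}(a), and hence continuous there. Thus any two minimisers agree everywhere on $U$.

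Now fix a large $n$ and take a sequence in $\mathcal{S}$ minimising $P_n V$. Its values at the observations are bounded, by Lemma~\ref{Lemma:Bound}(b) and~(c). Pass to a subsequence along which they converge. The pointwise upper limit lies in $\mathcal{S}$ and is a minimiser, so $\hat f_n$ exists.

By the strong law, $\limsup P_n \hat V_n \leq \lim P_n V^* = PV^*$ almost surely. The claim shows that every subsequence has a further subsequence along which $\limsup \hat V_n$ minimises $PV$ and $\hat V_n \rightarrow V^*$ locally uniformly on $U$. Along it, $\liminf \hat f_n = f^*$ almost everywhere on $\R^d$, so dominated convergence gives
\[
\int |\hat f_n - f^*| = 2\int (f^* - \hat f_n)^+ \rightarrow 0.
\]
Both types of convergence therefore hold along the whole sequence.

Finally, let $g(x) = e^{a_0\|x\|}$, which is convex. Comparing $\hat f_n$ with the density proportional to $\hat f_n e^{-tg}$, for $t > 0$, gives
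\[
0 \leq tP_n g + \log\int \hat f_n e^{-tg} \leq tP_n g - \int \hat f_n(1 - e^{-tg}).
\]
Dividing by $t$ and letting $t \searrow 0$ yields $\int g\hat f_n \leq P_n g$. Similarly $\int g f^* \leq Pg$. For $0 \leq a < a_0$ and $r > 0$, the weighted distance is thus at most $e^{ar}\int|\hat f_n - f^*| + e^{-(a_0-a)r}(P_n g + Pg)$. Let $n \rightarrow \infty$ and then $r \rightarrow \infty$.
\end{proof}

We turn to the statistical cost of the larger model. For $L > 1$, let $\F(L)$ be the set of $f \in \F$ that satisfy $1/L \leq f \leq L$ on $(0,1)^d$ and vanish elsewhere. Write $d_H^2(f,g) = \int (f^{1/2} - g^{1/2})^2$. For $0 < \ell \leq 1$ let
\[
\rho(\ell) = \begin{cases} \ell^{4/(d+4)} & \text{if } d = 2,3, \\ \ell^{1/2}\log(e/\ell) & \text{if } d = 4, \\ \ell^{2/d} & \text{if } d \geq 5, \end{cases}
\]
and put $\rho_n = \rho(n^{-1}\log n)$.

\begin{thm}
\label{Thm:Rate}
Suppose that $e_1,\ldots,e_d \in \Lambda$, and let $L > 1$. There are $C,c > 0$, depending only on $d$ and $L$, such that the following hold.
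\begin{enumerate}
\item With probability tending to one, uniformly over $f_0 \in \F(L)$, the maximum likelihood estimator over $\F$ exists and satisfies $d_H^2(\hat f_n,f_0) \leq C\rho_n$.
\item For all large $n$ and every estimator $\tilde f_n$, there is a log-concave $f_0 \in \F(L)$ under which $d_H^2(\tilde f_n,f_0) \geq cn^{-4/(d+4)}$ with probability at least $c$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} The estimator uses neither $L$ nor the support. For $d = 2,3$, the powers of $n$ in (a) are those known for the log-concave estimator in this setting \citep{KS2016,FGKS2021}. For $d \geq 5$ the two bounds do not match, and we do not determine whether (a) is sharp. Its exponent is that of convex least squares on a polytope \citep{KGGS2020}. Our constants grow very quickly with $d$.

\begin{proof}
(a) Constants $C$ depend only on $d$ and $L$. Cover $(0,1)$ by the intervals $[2^{-k-1},2^{-k}]$, $k \geq 1$, and their reflections about $1/2$. Let $\mathcal{B}$ be the family of products of $d$ such intervals. Then $\sum_{B \in \mathcal{B}}\mu(B)^s < \infty$ for every $s > 0$. The boxes $2B$ lie in $(0,1)^d$, and no point belongs to more than $6^d$ of them. Moreover, any box $R \subseteq (0,1)^d$ meets a member of $\mathcal{B}$ containing its centre in a box of measure at least $4^{-d}\mu(R)$.

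Put $K_1 = 4^d L K_0/\beta$, and let $K \geq 2^d K_1$ be a constant to be chosen below. Until then, constants $C$ do not depend on $K$. Let $\mathcal{B}_n = \{B \in \mathcal{B} : \mu(B) \geq Kn^{-1}\log n\}$, let $\Delta$ be the union of these boxes, and let $Z = \R^d \setminus \Delta$. Then
\[
\mu(Z \cap (0,1)^d) \leq (Kn^{-1}\log n)^{9/10}\sum_{B \in \mathcal{B}}\mu(B)^{1/10} = o(\rho_n).
\]
For $x \in (0,1)^d$ put $t_k = \min(x_k,1-x_k)$ and $\bar G(x) = \prod_k t_k^{-(d-1)/d}$. The function $\bar G^p$ is integrable over the cube for $1 \leq p < d/(d-1)$. For any fixed $\eta > 0$, Markov's inequality therefore shows that
\begin{equation}
\label{Eq:Event}
\max_{i \leq n}\bar G(X_i) \leq \frac{n}{2K_1\log n}, \qquad P_n(Z) \leq \rho_n, \qquad P_n(\bar G\one_Z) \leq \eta
\end{equation}
with probability tending to one, uniformly over $\F(L)$. We work on the event on which \eqref{Eq:VC}, \eqref{Eq:Event} and the conclusion of Lemma~\ref{Lemma:Process} hold, and no observation has a dyadic rational coordinate.

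Let $V \in \mathcal{S}$, put $D = V + \log f_0$ on the cube, and suppose that $P_n D \leq 0$. Lemma~\ref{Lemma:Local} with $Q = P_n$, applied to translates of $\frac12 B$ centred in $B \in \mathcal{B}_n$, shows that $V$ is bounded on $\Delta$. Let $\Psi(t) = t + e^{-t} - 1$. This function satisfies
\[
\max\{t-1,\,(e^{-t/2}-1)^2\} \leq \Psi(t), \quad e^{-t} \leq 2 + 2\Psi(t), \quad |t| \leq 2\Psi(t)^{1/2} + \Psi(t).
\]
Define a finite measure by
\[
\E(A) = \int_{A \cap \Delta}\Psi(D)\,dP + \int_{A \cap Z} D^+ \, dP_n + \int_{A \cap Z} e^{-V},
\]
and write $E = \E(\R^d)$. Since $\int e^{-V} \leq 1$,
\begin{equation}
\label{Eq:Basic}
0 \geq P_n D \geq E + (P_n - P)(D\one_\Delta) - P(Z) - P_n(D^-\one_Z).
\end{equation}

We first bound $V$ locally in terms of $\E$. Let $Q$ agree with $P$ on $\Delta$ and with $P_n$ on $Z$. Let $A \subseteq (0,1)^d$ be a box with $\mu(A) \geq K_1 n^{-1}\log n$. Each test box of $A$ contains a box $R'$ that lies in a single member of $\mathcal{B}$ and has $P(R') \geq 4^{-d}\beta\mu(A)/L$. By~\eqref{Eq:VC}, $Q(R') \geq P(R')/2$. With $\tau = 1 + \log L$, we have $\int_A (V-\tau)^+ dQ \leq \E(A)$ and $\int_A e^{-V} \leq 2L\mu(A) + 2\E(A)$. Thus Lemma~\ref{Lemma:Local} applies to $A$, with
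\begin{equation}
\label{Eq:MI}
1 + I + M \leq C\{1 + \E(A)/\mu(A)\}.
\end{equation}

Given an observation $x$, choose $j$ minimising $t_j$. Let $A$ have $j$th side $[1/4,3/4]$ and $k$th side $[x_k - t_k/2, x_k + t_k/2]$ for $k \neq j$. Its centre $z$ differs from $x$ in at most one coordinate, and
\begin{equation}
\label{Eq:CubeBox}
\|x - z\|_A \leq 2, \qquad \mu(A) = \frac12\prod_{k \neq j} t_k \geq \frac{1}{2\bar G(x)}.
\end{equation}
By \eqref{Eq:Event}, \eqref{Eq:MI} and Lemma~\ref{Lemma:Local}(c), we have $D^-(x) \leq C\{1 + E\bar G(x)\}$. A small enough choice of $\eta$ therefore gives
\begin{equation}
\label{Eq:Outer}
P_n(D^-\one_Z) \leq C\rho_n + E/4.
\end{equation}

Next let $B \in \mathcal{B}_n$. For $y \in \frac32 B$, the translate of $\frac12 B$ centred at $y$ lies in $2B$ and has measure at least $K_1 n^{-1}\log n$. Hence \eqref{Eq:MI} gives $|V| \leq C\{1 + \E(2B)/\mu(B)\}$ on $\frac32 B$. Put $\rho_B = \rho\bigl(\log n/\{n\mu(B)\}\bigr)$. Lemma~\ref{Lemma:Process} and the bound on $|t|$ above show that
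\[
|(P_n - P)(D\one_B)| \leq C\bigl[\{\rho_B\mu(B)\E(B)\}^{1/2} + \rho_B^{1/2}\E(B) + \rho_B\mu(B) + \rho_B\E(2B)\bigr].
\]
Since $\rho_B \leq \rho_n\mu(B)^{-2/3}$, we have $\sum_{B \in \mathcal{B}_n}\rho_B\mu(B) \leq C\rho_n$. Also $\rho_B \leq \sup_{\ell \leq 1/K}\rho(\ell)$, which tends to zero as $K \rightarrow \infty$. Summing over $\mathcal{B}_n$, using the Cauchy--Schwarz inequality, and fixing $K$ large enough, we obtain
\begin{equation}
\label{Eq:Inner}
|(P_n - P)(D\one_\Delta)| \leq C(\rho_n E)^{1/2} + C\rho_n + E/4.
\end{equation}
For large $n$, \eqref{Eq:Basic}, \eqref{Eq:Outer} and \eqref{Eq:Inner} yield $E \leq C\rho_n$.

For fixed $n$, the values $V(X_i)$ are therefore bounded uniformly over all $V \in \mathcal{S}$ with $P_n D \leq 0$. On $\Delta$ this follows from the bound on $|V|$, and on $Z$ from the definition of $\E$ and the bound on $D^-$. This set of functions contains $-\log f_0$, so $\hat f_n$ exists as in the proof of Theorem~\ref{Thm:Main}. Taking $V = \hat V_n$ gives $d_H^2(\hat f_n,f_0) \leq E + P(Z) \leq C\rho_n$.

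(b) This is the usual construction for twice differentiable densities. Let $g \propto e^{-\epsilon\|x\|^2}$ on the cube, with $\epsilon > 0$ so small that $L^{-1/2} \leq g \leq L^{1/2}$. Let $\psi \neq 0$ be smooth, with compact support in $(0,1)^d$ and integral zero. Divide the cube into cells of side $h = 1/\lceil n^{1/(d+4)}\rceil$, with lower corners $y_i$, and set
\[
f_\omega(x) = g(x) + \delta h^2\sum_i \omega_i\psi\{(x - y_i)/h\}, \qquad \omega_i \in \{0,1\}.
\]
The perturbation has $C^2$ norm $O(\delta)$, so for small fixed $\delta$ each $f_\omega$ is log-concave and lies in $\F(L)$. The Varshamov--Gilbert bound gives at least $2^{h^{-d}/8}$ of these densities whose squared Hellinger distances from each other and from $g$ are at least a multiple of $\delta^2h^4$. The Kullback--Leibler divergences between their $n$-fold products are $O(n\delta^2h^4) = O(\delta^2h^{-d})$. For small $\delta$, Fano's method \citep[Theorem~2.5]{Tsybakov2009} gives the result.
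\end{proof}

\section{Unbounded likelihoods}
\label{Sec:Negative}

We return to a general cone $\Gamma \supseteq \Gamma_+$. The results of this section concern the smooth positive densities $\F^\circ$, so they do not depend on how limits are added to the model. For a unit vector $u$ and $c > 0$, define the circular cone
\[
J(u,c) = \{x \in \R^d : \|x - (u^\top x)u\| \leq c\,u^\top x\}.
\]
The next lemma shows that a spike can be placed on an observation if the others are seen from it within such a cone, and the cone avoids the directions in $\Lambda$.

\begin{lemma}
\label{Lemma:Spike}
Let $J = J(u,c)$ satisfy $J \cap \Lambda = \{0\}$, and suppose that $x_i - x_1 \in J \setminus \{0\}$ for $2 \leq i \leq n$. Then $\sup_{f \in \F^\circ}\sum_{i=1}^n\log f(x_i) = \infty$.
\end{lemma}

\begin{proof}
We may take $x_1 = 0$. For a unit vector $v \in J$, there is $A \in \Gamma$ with $v^\top A v < 0$. The matrix $I_d - vv^\top - tA$ is positive definite for small $t > 0$, since its block on $v^\perp$ is close to the identity and the Schur complement of that block is $t|v^\top Av| + O(t^2)$. Hence $I_d - vv^\top \in \mathrm{int}\,\Gamma$. By compactness, there is $\alpha \in (0,1)$ such that $I_d - (2-\alpha)vv^\top \in \mathrm{int}\,\Gamma$ for all unit $v \in J$. This matrix is a positive multiple of the Hessian of $\|x\|^\alpha$ at each non-zero point of the ray through $v$.

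Choose $b > 0$ with $b\,u^\top x_i > (\|x_i\|+1)^\alpha$ for all $i \geq 2$, and then $\epsilon \in (0,1)$ with $\alpha\epsilon^{\alpha-1} > b$. Define
\[
h(x) = \|x + \epsilon u\|^\alpha - \epsilon^\alpha - b\,u^\top x.
\]
Then $\nabla^2 h \in \Gamma$ on a neighbourhood of $J$, while $h(0) = 0$ and $h(x_i) < 0$ for $i \geq 2$. As $\nabla h(0)$ is a positive multiple of $u$, there is $r > 0$ such that $h > 0$ on $J \cap \{0 < \|x\| \leq r\}$. In particular, $\|x_i\| > r$ for $i \geq 2$.

Let $S$ be the intersection of $J$ with a closed ball containing all the $x_i$, and fix $s > 0$. Take $k$ so large that $kh > s$ on $J \cap \{\|x\| = r\}$, and put
\[
W(x) = \begin{cases} kh(x) - s & \text{if } \|x\| < r, \\ \max\{kh(x) - s, 0\} & \text{if } \|x\| \geq r. \end{cases}
\]
The two expressions agree near $J \cap \{\|x\| = r\}$, so $W$ is admissible on a neighbourhood of $S$ by Lemma~\ref{Lemma:Extend}. We have $W(x_1) = -s$ and $W(x_i) = 0$ for $i \geq 2$. By dominated convergence, increasing $k$ if necessary,
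\[
\int_S e^{-W} \leq \mu(S) + e^s\int_{J \cap \{\|x\| < r\}} e^{-kh} \leq \mu(S) + 1.
\]
Normalising the approximations in Lemma~\ref{Lemma:Extend} shows that the supremum is at least $s - n\log\{\mu(S)+1\}$. Since $s$ was arbitrary, the result follows.
\end{proof}

\begin{thm}
\label{Thm:Negative}
Let $d \geq 2$, and let $\Gamma \supseteq \Gamma_+$ be a closed convex cone.
\begin{enumerate}
\item If $\Lambda$ does not span $\R^d$, then for every density $f_0$, with probability one, the likelihood is unbounded over $\F^\circ$ for every $n$.
\item If $\Gamma \neq \Gamma_+$ and $\epsilon \in (0,1)$, then there is a bounded open convex set whose uniform density $f_0$ has the following properties. For all large $n$, the likelihood is unbounded over $\F^\circ$ with probability at least $1 - \epsilon$. With probability one, it is unbounded for infinitely many $n$. Moreover, $\int f_0\,G^p < \infty$ for every $p < 1$.
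\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} If $\Gamma \neq \Gamma_+$ is rotation invariant, then $\Lambda = \{0\}$. Part~(a) thus applies to $\{A : A + \delta\,\mathrm{tr}(A)I_d \in \Gamma_+\}$ for every $\delta > 0$. It also shows that none of the $d$ inequalities defining $\Gamma_{\mathrm{co}}$ can be omitted. Part~(b) shows that, for $\Gamma \neq \Gamma_+$, the function $G\log G$ in~\eqref{Eq:Assume} cannot be replaced with $G^p$ for any $p < 1$.

\begin{proof}
(a) Choose a unit vector $u$ orthogonal to $\Lambda$. Then $J(u,c) \cap \Lambda = \{0\}$ for every $c$. The numbers $u^\top X_i$ are almost surely distinct. Lemma~\ref{Lemma:Spike} applies for large $c$, with $x_1$ the observation that minimises $u^\top X_i$.

(b) Choose $A \in \Gamma$ and a unit vector $u$ with $u^\top Au < 0$. For small $c$ we have $J(u,c) \cap \Lambda = \{0\}$. Choose $c_0 \in (0,c)$ so small that $\gamma = (c-c_0)/(c+c_0)$ satisfies $\gamma^d > 1 - \epsilon$. Let $U$ be the interior of the convex hull of the origin and the largest ball centred at $u$ in $J(u,c_0)$, and let $f_0$ be uniform on $U$. For some $t_0 > 0$, the closure of $U$ agrees with $J(u,c_0)$ on $\{u^\top x \leq t_0\}$.

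If $x,y \in U$ and $u^\top x \leq \gamma\,u^\top y$, then $y - x \in J(u,c) \setminus \{0\}$, because $c_0(u^\top y + u^\top x) \leq c(u^\top y - u^\top x)$. Let $T_1 < T_2$ be the two smallest of $u^\top X_1,\ldots,u^\top X_n$. By Lemma~\ref{Lemma:Spike}, the likelihood is unbounded on the event $H_n = \{T_1 \leq \gamma T_2\}$. Conditional on which observations satisfy $u^\top X_i \leq t_0$, their values $(u^\top X_i/t_0)^d$ are independent and uniform on $(0,1)$. If there are at least two of them, then $(T_1/T_2)^d$ is also uniform on $(0,1)$. Thus $\mathbb{P}(H_n) \rightarrow \gamma^d$. The event that infinitely many $H_n$ occur has probability at least $\gamma^d$, and is invariant under finite permutations of the observations. By the Hewitt--Savage law, it has probability one.

The boundary of $U$ is $C^1$ except at the origin. As in the proof of Lemma~\ref{Lemma:Examples}(a), $G$ is therefore bounded on compact subsets of $\bar U \setminus \{0\}$. For $0 < t \leq 1$, the map $x \mapsto tx$ sends boxes in $U$ to boxes in $U$, so $G(tx) \leq t^{-d}G(x)$. It follows that $G(x) \leq C\|x\|^{-d}$ on $U$ for some constant $C$, which proves the last assertion.
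\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Lemma:Extend}]
Locality follows from a partition of unity, since $\Gamma$ is a convex cone. Admissibility is preserved by locally uniform limits, and the convolution of an admissible function with a smooth, compactly supported probability density has its Hessian in $\Gamma$ wherever it is defined. For maxima, it is therefore enough to treat smooth $W_1,\ldots,W_k$. The Hessian of
\begin{equation}
\label{Eq:Softmax}
t^{-1}\log\sum_{i=1}^k e^{tW_i}
\end{equation}
is a convex combination of the $\nabla^2 W_i$ plus a positive semidefinite matrix, and \eqref{Eq:Softmax} converges uniformly to $\max_i W_i$ as $t \rightarrow \infty$.

For the last assertion, choose $\delta > 0$ so that $S^\delta = \{x : \mathrm{dist}(x,S) \leq \delta\}$ lies in the given neighbourhood. Let $s = \max_{S^\delta}|W|$ and $g_t(x) = t\,\mathrm{dist}(x,S) - s$. The function $g_t$ is convex, and so admissible. For $t > 2s/\delta$, let $V_t = \max(W,g_t)$ on $S^\delta$ and $V_t = g_t$ elsewhere. Then $V_t = g_t$ near the boundary of $S^\delta$, so $V_t$ is admissible on $\R^d$. Also $V_t = W$ on $S$, and $\int_{S^c} e^{-V_t} \leq \int_{S^c} e^{-g_t} \rightarrow 0$ as $t \rightarrow \infty$. Mollifications of $V_t$ lie in $\V^\circ$ and converge to it uniformly on $S$. By Jensen's inequality, mollifying does not increase $\int e^{-V_t}$.
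\end{proof}

\begin{lemma}
\label{Lemma:Smooth}
Suppose that a maximum likelihood estimator $\hat f_n$ over $\F$ exists. Then the likelihood has the same supremum over $\F^\circ$ as over $\F$, and every maximising sequence in $\F^\circ$ converges to $\hat f_n$ in total variation.
\end{lemma}

\begin{proof}
Put $y_i = \hat V_n(X_i)$, let $\mathcal{W} = \{W \in \V^\circ : W(X_i) < y_i \text{ for all } i\}$, and let $\bar V$ be the pointwise supremum of $\mathcal{W}$. Suppose that $\bar V(x) = c < \infty$. By adding constants, we see that $\max_i\{W(X_i) - W(x) - y_i + c\} \geq 0$ for all $W \in \V^\circ$. Separation from the open negative orthant gives a probability vector $\lambda$ with
\[
\sum_i \lambda_i\{W(X_i) - W(x) - y_i + c\} \geq 0 \quad \text{for all } W \in \V^\circ.
\]
Replacing $W$ with large multiples shows that $W(x) \leq \sum_i\lambda_i W(X_i)$ is a Jensen inequality. Taking $W = 0$ then gives $\hat V_n(x) \leq \sum_i\lambda_i y_i \leq c$. Thus $\bar V \geq \hat V_n$.

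By Lindel\"of's theorem, $\bar V$ is the supremum of a sequence in $\mathcal{W}$, whose first term we may take to be $\|x\|^2$ minus a constant. Applying~\eqref{Eq:Softmax} with large $t$ to the first $k$ terms gives a member $\tilde W_k$ of $\mathcal{W}$ that dominates them. By dominated convergence, $\limsup_k\int e^{-\tilde W_k} \leq \int e^{-\bar V} \leq 1$, so the two suprema agree.

If $f_k = e^{-V_k}$ is any maximising sequence, then comparison with the normalised geometric mean of $f_k$ and $\hat f_n$ gives $\log\int (f_k\hat f_n)^{1/2} \geq \frac12 P_n(\hat V_n - V_k) \rightarrow 0$. Hence $f_k \rightarrow \hat f_n$ in Hellinger distance, and so in total variation.
\end{proof}

\begin{lemma}
\label{Lemma:Examples}
A lower semicontinuous density $f_0$ satisfies $\int f_0\,G^p < \infty$ for some $p > 1$ in each of the following cases:
\begin{enumerate}
\item $U = \{f_0 > 0\}$ is bounded and has $C^1$ boundary;
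\item $U = (0,1)^d$, and $f_0$ is bounded away from zero and infinity on $U$;
\item $f_0$ is a finite mixture of non-degenerate Gaussian densities;
\item $f_0$ is given by~\eqref{Eq:GM}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each boundary point, some coordinate direction is transversal to the boundary. Thus every point of $\bar U$ lies on a coordinate line that meets $U$, and $G$ is finite on $\bar U$. Being upper semicontinuous, it is bounded there.

(b) The boxes in~\eqref{Eq:CubeBox} show that $G$ is at most a multiple of $\bar G$.

(c) If $f_0 \geq \pi f_1$ with $0 < \pi \leq 1$, then the function $G$ for $f_0$ is at most $1/\pi$ times that for $f_1$. We may therefore assume that $f_0 \propto e^{-q}$, where $q(x) = x^\top Ax/2$ and $A$ is positive definite. Minimising over the $j$th coordinate reduces $q(x)$ by $(Ax)_j^2/(2A_{jj})$. For the best $j$ this is at least $\eta q(x)$, with $\eta \in (0,1)$ depending only on $A$. A unit cube centred at the minimiser gives $G(x) \leq C\exp\{(1-\eta)q(x) + C\|x\|\}$, so any $p < 1/(1-\eta)$ will do.

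(d) By symmetry, suppose that $|x| \geq |y|$. The box centred at $(0,y)$ with half-widths $1/(1+|y|)$ and $1$ gives $G(x,y) \leq C\exp(y^2/2 + C|x|)$. Since $f_0(x,y) \leq C\exp\{-(x^2+y^2)/2 + C|x|\}$, any $p < 2$ will do.
\end{proof}

Our last lemma is the empirical process bound used in Theorem~\ref{Thm:Rate}. A \emph{dyadic box} is a product of closed dyadic subintervals of $[0,1]$. A function is \emph{multi-affine} if it is affine in each coordinate separately.

\begin{lemma}
\label{Lemma:Process}
Suppose that $f_0 \leq L$ and $n \geq 2$. There is $C$, depending only on $d$ and $L$, such that the following holds with probability at least $1 - Cn^{-2}$. Let $B$ be any dyadic box with $\ell = \log n/\{n\mu(B)\} \leq 1$. Let $D = W_1 - W_2$, where $W_1$ and $W_2$ are separately convex and bounded in absolute value by $H$ on $\frac32 B$. Then
\[
|(P_n - P)(D\one_B)| \leq C\rho(\ell)^{1/2}\int_B |D| + C\rho(\ell)H\mu(B).
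\]
\end{lemma}

\begin{proof}
There are at most $(2n)^d$ dyadic boxes $R$ with $\mu(R) \geq n^{-1}\log n$. For each of them, apply Bernstein's inequality to the $2^d$ multi-affine functions on $R$ that equal one at one vertex and zero at the others. By a union bound and the equivalence of norms in finite dimensions, with the stated probability we have
\begin{equation}
\label{Eq:Cells}
|(P_n - P)(g\one_R)| \leq C\Bigl\{\frac{\log n}{n\mu(R)}\Bigr\}^{1/2}\int_R |g|
\end{equation}
for all such $R$ and all multi-affine $g$. In particular, $P_n(R) \leq C\mu(R)$. We may also assume that no observation lies on the boundary of a dyadic box.

Divide $B$ into $2^{kd}$ congruent dyadic cells, by cutting each side into $2^k$ parts. Let $\Pi_k$ denote multi-affine interpolation from the vertices of each cell. We claim that for $W \in \{W_1,W_2\}$,
\begin{equation}
\label{Eq:Interp}
\Pi_k W \geq W \quad \text{and} \quad \int_B (\Pi_k W - W) \leq C4^{-k}H\mu(B).
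\end{equation}
After rescaling, $B = [0,1]^d$, and $W$ is $8H$-Lipschitz in each coordinate on $B$. The operator $\Pi_k$ is a composition of $d$ one-dimensional linear interpolations, each of which preserves separate convexity and these Lipschitz bounds. On an interval of length $2^{-k}$, a convex function lies below its chord, and the area between them is at most $4^{-k}$ times the increase in its slope. These increases sum to at most $16H$ along each line, which proves~\eqref{Eq:Interp}.

Let $k_0 \leq k_1$ be the largest integers with $2^{k_0(d+4)} \leq 1/\ell$ and $2^{k_1 d} \leq 1/\ell$ respectively. Then \eqref{Eq:Cells} applies to the cells of every level $k \leq k_1$. On a cell of level $k_1$, the function $\Pi_{k_1}W - W$ is non-negative and separately concave, so its maximum is at most $2^d$ times its mean. Consequently,
\[
(P_n + P)\bigl(|D - \Pi_{k_1}D|\one_B\bigr) \leq C4^{-k_1}H\mu(B).
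\]
Now write $\Pi_{k_1}D = \Pi_{k_0}D + \sum_{k_0 < k \leq k_1}(\Pi_k - \Pi_{k-1})D$, and apply \eqref{Eq:Cells} and \eqref{Eq:Interp} to each term. This gives
\[
|(P_n - P)(D\one_B)| \leq C\ell^{1/2}2^{k_0d/2}\int_B|D| + CH\mu(B)\Bigl\{\ell^{1/2}\sum_{k=k_0}^{k_1}2^{k(d-4)/2} + 4^{-k_1}\Bigr\}.
\]
Here $\ell^{1/2}2^{k_0d/2} \leq \ell^{2/(d+4)} \leq \rho(\ell)^{1/2}$ and $4^{-k_1} \leq 4\ell^{2/d} \leq 4\rho(\ell)$. The sum is of the order of its first term if $d \leq 3$, and of its last term if $d \geq 5$, and it is at most $k_1 + 1$ if $d = 4$. In each case the expression in braces is at most $C\rho(\ell)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anthony and Shawe-Taylor(1993)]{AST1993}
Anthony, M. and Shawe-Taylor, J. (1993) A result of Vapnik with applications. \emph{Discrete Appl. Math.}, \textbf{47}, 207--217.

\bibitem[arXiv:2612.34126(2026)]{NLC2026}
arXiv:2612.34126 (2026) Nearly log-concave density estimation. Preprint.

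\bibitem[Aumann and Hart(1986)]{AH1986}
Aumann, R. J. and Hart, S. (1986) Bi-convexity and bi-martingales. \emph{Israel J. Math.}, \textbf{54}, 159--180.

\bibitem[Barber and Samworth(2021)]{BS2021}
Barber, R. F. and Samworth, R. J. (2021) Local continuity of log-concave projection, with applications to estimation under model misspecification. \emph{Bernoulli}, \textbf{27}, 2437--2472.

\bibitem[Cule and Samworth(2010)]{CS2010}
Cule, M. and Samworth, R. (2010) Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.}, \textbf{4}, 254--270. arXiv:0908.4400.

\bibitem[Cule et~al.(2010)]{CSS2010}
Cule, M., Samworth, R. and Stewart, M. (2010) Maximum likelihood estimation of a multi-dimensional log-concave density. \emph{J. Roy. Statist. Soc. Ser. B}, \textbf{72}, 545--607.

\bibitem[D\"umbgen et~al.(2011)]{DSS2011}
D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011) Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.}, \textbf{39}, 702--730.

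\bibitem[Feng et~al.(2021)]{FGKS2021}
Feng, O. Y., Guntuboyina, A., Kim, A. K. H. and Samworth, R. J. (2021) Adaptation in multivariate log-concave density estimation. \emph{Ann. Statist.}, \textbf{49}, 129--153.

\bibitem[Gelman and Meng(1991)]{GM1991}
Gelman, A. and Meng, X.-L. (1991) A note on bivariate distributions that are conditionally normal. \emph{Amer. Statist.}, \textbf{45}, 125--126.

\bibitem[Gilks and Wild(1992)]{GW1992}
Gilks, W. R. and Wild, P. (1992) Adaptive rejection sampling for Gibbs sampling. \emph{Appl. Statist.}, \textbf{41}, 337--348.

\bibitem[Han and Wellner(2016)]{HW2016}
Han, Q. and Wellner, J. A. (2016) Approximation and estimation of $s$-concave densities via R\'enyi divergences. \emph{Ann. Statist.}, \textbf{44}, 1332--1359.

\bibitem[Harvey and Lawson(2009)]{HL2009}
Harvey, F. R. and Lawson, H. B. (2009) Dirichlet duality and the nonlinear Dirichlet problem. \emph{Comm. Pure Appl. Math.}, \textbf{62}, 396--443.

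\bibitem[Kim and Samworth(2016)]{KS2016}
Kim, A. K. H. and Samworth, R. J. (2016) Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, \textbf{44}, 2756--2779.

\bibitem[Koenker and Mizera(2010)]{KM2010}
Koenker, R. and Mizera, I. (2010) Quasi-concave density estimation. \emph{Ann. Statist.}, \textbf{38}, 2998--3027.

\bibitem[Kur et~al.(2019)]{KDR2019}
Kur, G., Dagan, Y. and Rakhlin, A. (2019) Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

\bibitem[Kur et~al.(2020)]{KGGS2020}
Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2020) Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044.

\bibitem[Matou\v{s}ek and Plech\'a\v{c}(1998)]{MP1998}
Matou\v{s}ek, J. and Plech\'a\v{c}, P. (1998) On functional separately convex hulls. \emph{Discrete Comput. Geom.}, \textbf{19}, 105--130.

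\bibitem[Pedregal(1993)]{Pedregal1993}
Pedregal, P. (1993) Laminates and microstructure. \emph{European J. Appl. Math.}, \textbf{4}, 121--149.

\bibitem[Seregin and Wellner(2010)]{SW2010}
Seregin, A. and Wellner, J. A. (2010) Nonparametric estimation of multivariate convex-transformed densities. \emph{Ann. Statist.}, \textbf{38}, 3751--3781.

\bibitem[Tartar(1993)]{Tartar1993}
Tartar, L. (1993) Some remarks on separately convex functions. In \emph{Microstructure and Phase Transition}, IMA Vol. Math. Appl. \textbf{54}, 191--204. Springer, New York.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A. B. (2009) \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Walther(2002)]{Walther2002}
Walther, G. (2002) Detecting the presence of mixing with multiscale maximum likelihood. \emph{J. Amer. Statist. Assoc.}, \textbf{97}, 508--513.

\end{thebibliography}

\end{document}
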